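# Sharp Error Analysis With β-Mixing Samples: From Independent Blocks to Independent Points With Random Multiplicities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Error bounds for β-mixing samples usually rest on independent blocks, which cost a power of the sample size when the mixing is polynomial. We prove a replacement principle that costs only a constant. Suppose the mixing coefficients are bounded by a rate $b$ whose decay at every scale lies between two fixed powers. Then the centered empirical measure is dominated, in convex order, by a constant multiple of a Poisson sum of independent, randomly signed points, whose multiplicities have size-biased tail at most $b$. Stationarity is not needed, and a common marginal is preserved when there is one. Under polynomial mixing, this determines the worst-case expected uniform deviation of every countable, uniformly bounded class, both for each fixed marginal and over all marginals. The constants depend only on the mixing parameters. We deduce a central limit theorem for bounded countable uniform Donsker classes under stationarity and summable mixing, and a deviation inequality for suprema under identical marginals and summable polynomial mixing. We also improve the rate of $l^q$-regularized least squares for targets in the hypothesis space.

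**INDEX TERMS** β-mixing, sample error, convex order, maximal coupling, Rademacher complexity, learning rate.

## I. INTRODUCTION

Let $X$ be a compact metric space, $Y=[-M,M]$ and $Z=X\times Y$. We observe $z_i=(x_i,y_i)$, $1\le i\le m$, with laws $\rho^{(i)}$. The regression function $f_\rho(x)=\int y\,d\rho(y|x)$ of a target law $\rho$ is often estimated by

$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^q\Big\},\qquad 1\le q\le2, \tag{1}$$

where $\mathcal H_K$ is the reproducing kernel Hilbert space of a Mercer kernel $K$. The sample error of (1), like that of other empirical risk minimizers, is controlled by a penalized supremum of the random signed measure

$$S=\sum_{i=1}^m(\delta_{z_i}-\rho^{(i)}).$$

*Definition 1:* Let $\sigma_i^j$ be the σ-algebra generated by $z_i,\dots,z_j$, and put

$$\beta(k)=\sup_j\mathbb E\sup_{B\in\sigma_{j+k}^{\infty}}|P(B|\sigma_1^j)-P(B)|.$$

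The sample is polynomially β-mixing if, for some $\beta_0,\gamma>0$,

$$\beta(k)\le\beta_0k^{-\gamma},\qquad k\ge1. \tag{2}$$

Guo and Ye [1] analyzed (1) under (2). They chose β-mixing because it allows the empirical process to be replaced by an independent one. The replacement uses the independent blocks of Yu [2], see also [3]. It applies to every function class, but leaves only $m^\zeta$ independent terms, with $\zeta<\gamma/(\gamma+1)$. It therefore does not show how much the dependence really costs.

Nobel and Dembo [4] showed that uniform laws of large numbers pass from independent to stationary β-mixing samples, without rates. Sharper quantitative results use additional structure. Doukhan, Massart and Rio [5] assume bracketing entropy conditions, and Rio [6] assumes a uniform entropy condition. Deb and Mukherjee [7] extend bracketing bounds to non-summable coefficients. Ziemann *et al.* [8] treat the square loss on weakly sub-Gaussian classes. For a single function, sharp moment and deviation bounds are given in [9], [10].

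Our goal is a replacement that is as general as blocking and is sharp for each class. We show that a β-mixing sample behaves no worse than independent points counted with random multiplicities, whose tail is given by the mixing rate. Under (2), the problem becomes one about independent data with multipliers having a weak moment of order $1+\gamma$. Heavy-tailed multipliers of this kind were studied by Han and Wellner [11]. We know of no earlier comparison for β-mixing samples that is sharp for every class.

Several ingredients are borrowed. Maximal coupling [12], [13] was applied to empirical processes in [6]. For recursive splitting of the time axis, see [6], [14]. The idea that mixing acts as a weight on the sample space is found in [9]. The chain in our lower bound, and the form of its mixing estimate, come from [15]. The formulation in convex order follows van Handel's subgaussian comparison [16]. The new step is to make the coupling errors of all scales independent of one another at constant total cost.

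Section II states the results and decomposes $S$. Section III estimates the parts and proves a lower bound. Section IV proves the main results, and Section V discusses their limits.

## II. MAIN RESULTS AND ERROR DECOMPOSITION

Throughout, $\mathcal F$ is a countable, uniformly bounded class of Borel functions on $Z$. For a signed measure $V$, we write $|V|$ for its variation measure, $\|V\|$ for the mass of $|V|$, and $\|V\|_{\mathcal F}=\sup_{f\in\mathcal F}|V(f)|$. The letter $\varepsilon$ denotes independent fair signs. Except in Theorem 3, $Z$ may be any Polish space.

A function $b:[1,\infty)\to(0,1]$ is a *regular rate* if $b(1)=1$ and, for some $0<a\le1\le A$,

$$u^{-A}b(t)\le b(ut)\le u^{-a}b(t),\qquad u,t\ge1. \tag{3}$$

Every power $t^{-\gamma}$ is regular. A probability law $\nu$ of a pair $(z,R)\in Z\times[1,\infty)$ is *admissible* if $\nu(R>t)\le b(t)$ for all $t\ge1$.

For a finite measure $\mu$ on $Z\times[1,\infty)$, take a Poisson process with intensity $R^{-1}\mu(dz,dR)$ and sum over its points:

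$$\Pi(\mu)=\sum_{(z,R)}\varepsilon R\,\delta_z .$$

Thus $\Pi(m\nu)$ is built from a Poisson($m$) number of independent pairs with law $\nu$. Each pair is kept with probability $1/R$ and then counted $\pm R$ times.

We write $V\preceq V'$ if $\mathbb E\Phi(V)\le\mathbb E\Phi(V')$ whenever $\Phi(V)$ is a convex function of finitely many integrals $V(f)$ of bounded Borel functions. By monotone convergence, this gives

$$\mathbb E\sup_{f\in\mathcal F}\{V(f)-\mathrm{pen}(f)\}\le\mathbb E\sup_{f\in\mathcal F}\{V'(f)-\mathrm{pen}(f)\}$$

for every class and every real penalty.

**Theorem 1:** Suppose $\beta(k)\le\beta_0b(k)$ for a regular rate $b$. Then there is an admissible law $\nu$ such that

$$S\preceq C\,\Pi(m\nu), \tag{4}$$

where $C$ depends only on $a$, $A$ and $\beta_0$. If all $\rho^{(i)}$ equal $\rho$, then $\nu$ can be chosen with $Z$-marginal $\rho$.

One law $\nu$ serves all classes and penalties. There is no block length and no remainder term.

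To state sharpness, let $\mathcal W_m(\mathcal F)$ be the supremum of $\mathbb E\|S\|_{\mathcal F}$ over all samples of size $m$ satisfying (2). Let $\mathcal W_m(\mathcal F,\rho)$ be the same supremum over samples whose marginals all equal $\rho$. Put $\bar{\mathcal F}=\{f-\rho(f):f\in\mathcal F\}$.

**Theorem 2:** Let $b(t)=t^{-\gamma}$. Up to factors depending only on $\gamma$ and $\beta_0$, for every $\mathcal F$, $\rho$ and $m$,

$$\mathcal W_m(\mathcal F,\rho)\asymp\sup_\nu\mathbb E\|\Pi(m\nu)\|_{\bar{\mathcal F}}, \tag{5}$$

where $\nu$ ranges over the admissible laws with $Z$-marginal $\rho$. Moreover, for any fixed $u_0\in Z$,

$$\mathcal W_m(\mathcal F)\asymp\sup_{u_1,\dots,u_m\in Z}\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{l=1}^m\varepsilon_l\Big(\frac ml\Big)^{\frac1{1+\gamma}}\big(f(u_l)-f(u_0)\big)\Big|. \tag{6}$$

So the whole worst-case effect of polynomial mixing is to insert the weights $(m/l)^{1/(1+\gamma)}$ into the Rademacher complexity. For a nontrivial VC class, (6) has the order of the Euclidean norm of these weights. This is $\sqrt m$ for $\gamma>1$, $\sqrt{m\log m}$ for $\gamma=1$, and $m^{1/(1+\gamma)}$ for $\gamma<1$.

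The first corollary removes the entropy condition of [6] for bounded classes.

**Corollary 1:** Suppose $\sum_k\beta(k)\le B<\infty$.

(i) If $\mathbb E\|\sum_{l\le n}\varepsilon_l\delta_{u_l}\|_{\mathcal F}\le D\sqrt n$ for all $n$ and all points $u_l$, then $\mathbb E\|S\|_{\mathcal F}\le C_BD\sqrt m$.

(ii) If the sequence is stationary and $\mathcal F$ is a uniform Donsker class, then $S/\sqrt m$ converges in law in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.

**Corollary 2:** Suppose (2) holds with $\gamma>1$ and all marginals equal $\rho$. Let $|f|\le1$ and $\rho(f^2)\le\sigma^2\le1$ on $\mathcal F$. Then, with $C=C(\gamma,\beta_0)$, for all $x>0$,

$$P\big(\|S\|_{\mathcal F}>C\mathcal W_m(\mathcal F,\rho)+x\big)\le C\exp\Big(-\frac{x^2}{Cm\sigma^{2-2/\gamma}}\Big)+\frac{Cm}{x^{1+\gamma}} .$$

For algorithm (1) we use the assumptions of [1]. All $\rho^{(i)}$ share the conditional law $\rho(\cdot|x)$. For some $0<s\le1$, $0<\alpha<1$ and $0<p<2$,

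$$\begin{gathered}\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le C_0\alpha^i,\qquad \|\rho(\cdot|x)-\rho(\cdot|x')\|_{(C^s(Y))^*}\le C_0\,\mathrm{dist}(x,x')^s,\\ \|K_x-K_{x'}\|_K\le C_0\,\mathrm{dist}(x,x')^s,\qquad \log\mathcal N_2(B_1,\epsilon)\le C_0\epsilon^{-p}.\end{gathered} \tag{7}$$

Here $\mathcal N_2(B_1,\epsilon)$ is the supremum of the empirical $l^2$ covering numbers of the unit ball of $\mathcal H_K$. Let $\pi_M$ denote truncation to $[-M,M]$.

**Theorem 3:** Assume (2), (7) and $f_\rho\in\mathcal H_K$. Take $\lambda=m^{-\min\{2/(2+p),\,\gamma/(1+\gamma)\}}$, multiplied by $\log(em)$ if $\gamma p=2$. Then, with $C$ independent of $m$,

$$\mathbb E\|\pi_M(f_{z,\lambda})-f_\rho\|_{\rho_X}^2\le C\lambda .$$

The corresponding exponent in the confidence bound of [1] is $\min\{\frac q{1+q},\frac{2\zeta q}{(2+p)q+2p},\zeta\}$, which is always smaller. For $\gamma>2/p$ we obtain the rate $m^{-2/(2+p)}$ known for independent samples [17].

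We now decompose $S$, using the following form of maximal coupling.

**Lemma 1** ([12], [13, Theorem 5.1])**:** Let $U,V_1,\dots,V_n$ take values in Polish spaces. On an enlarged probability space there is a copy $V^*$ of $V=(V_1,\dots,V_n)$, independent of $U$, with the following property. For every $k$, the probability that $V_l\ne V_l^*$ for some $l\ge k$ equals the β-coefficient between $U$ and $(V_l)_{l\ge k}$.

In proving Theorem 1 we may assume $m=2^n$. Indeed, appending independent points with law $\rho^{(1)}$ preserves the mixing bound, increases $S$ in convex order, and at most doubles $m$.

The dyadic intervals $v\subset\{1,\dots,m\}$ form a binary tree, in which intervals of length $2^j$ have level $j$. Working upward, we construct vectors $z^v$ with the law of $(z_i)_{i\in v}$. The leaves are independent. At any other $v$, Lemma 1 couples the true law on $v$ with the product of the laws on its two halves. We draw $z^v$ from this coupling, conditionally on the vectors of the two children and with fresh randomness.

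The constructions inside disjoint intervals are independent, and the root has the law of the sample. Write $z_i^j$ for the value at site $i$ on level $j$. It has law $\rho^{(i)}$. From level $j-1$ to level $j$, the left half of $v$ is unchanged, and the $k$th site of the right half changes with probability at most $\beta(k)$.

For $0\le l<j$, let $I(v,l)$ consist of the sites of the right half with $2^l\le k<2^{l+1}$. The measure

$$\Delta_{v,l}=\sum_{i\in I(v,l)}(\delta_{z_i^j}-\delta_{z_i^{j-1}})$$

is centered, with $\|\Delta_{v,l}\|\le2^{l+1}$ and $\mathbb E\|\Delta_{v,l}\|\le2^{l+1}\beta_0b(2^l)$.

To preserve a common marginal, we stop decoupling on those parts of $Z$ that change too often. If all marginals equal $\rho$, then for $d\ge1$ we can write

$$\sum_{v\text{ of level }l+d}\mathbb E|\Delta_{v,l}|=2m2^{-d}g_{l,d}\,\rho,\qquad 0\le g_{l,d}\le1,\quad\rho(g_{l,d})\le\beta_0b(2^l),$$

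with $g_{l,d}=0$ for $l+d>n$. Define the deterministic function

$$\tau(z)=\min\Big\{t\in\{0,\dots,n\}:\sum_{l\ge t}\sum_{d\ge1}2^{-d/2}g_{l,d}(z)\le1\Big\}.$$

Markov's inequality and (3) give $\rho(\tau=j)\le Cb(2^j)$. If the marginals differ, set $\tau\equiv0$.

For $v$ of level $j$, put

$$D_v^0=1_{\{\tau=j\}}\sum_{i\in v}(\delta_{z_i^j}-\rho^{(i)}),\qquad D_v^d=1_{\{\tau<j\}}\Delta_{v,j-d}\quad(1\le d\le j).$$

Telescoping on each set $\{\tau=t\}$ gives the decomposition

$$S=\sum_{d=0}^nS_d,\qquad S_d=\sum_{v\text{ of level}\,\ge d}D_v^d. \tag{8}$$

The sum $S_d$ is indexed by a binary tree with $m2^{-d}$ leaves. A node at height $j$ in that tree satisfies

$$\|D_v\|\le2^{j+1},\qquad\mathbb E\|D_v\|\le c_02^{j+1}b(2^j), \tag{9}$$

where $c_0=c_0(a,A,\beta_0)\ge1$. For identical marginals we also have

$$\sum_v\mathbb E|D_v^d|\le Cm2^{-d/2}\rho. \tag{10}$$

For $d=0$ the left side is at most $2m\rho$. For $d\ge1$, use $\sum_{l\ge\tau}g_{l,d}\le2^{d/2}$ and the fact that fewer than $d$ indices satisfy $\tau-d<l<\tau$.

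## III. ESTIMATES FOR THE ERROR BOUNDS

### A. ESTIMATES FOR ONE PERTURBATION

To compare centered measures, it suffices to test Lipschitz convex $\Phi$ with $\Phi\ge0=\Phi(0)$. This follows by monotone approximation and subtraction of a supporting affine function. Such a $\Phi$ satisfies $\Phi(cV)\ge c\Phi(V)$ for $c\ge1$. We use three rules.

- **(R1)** A centered measure increases in convex order when it is multiplied by $c\ge1$, or when an independent centered term is added. Sums of independent terms can be compared term by term.
- **(R2)** $\Pi(\mu+\mu')$ is the independent sum of $\Pi(\mu)$ and $\Pi(\mu')$. Hence $\Pi(k\mu)\preceq k\Pi(\mu)$ for positive integers $k$. For $c\ge1$, $c\Pi(\mu)$ has the law of $\Pi(\mu^{[c]})$, where $\mu^{[c]}$ is $c$ times the image of $\mu$ under $R\mapsto cR$.
- **(R3)** If $V_d\preceq\Pi(\mu_d)$ for finitely many arbitrarily dependent $V_d$, and $c_d>0$ satisfy $\sum_d1/c_d\le1$, then $\sum_dV_d\preceq\Pi(\sum_d\mu_d^{[c_d]})$.

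Rule (R3) follows from the first two and $\Phi(\sum_dV_d)\le\sum_dc_d^{-1}\Phi(c_dV_d)$.

The next lemma replaces a dependent perturbation by an independent one. If the perturbation is small on average, the main term is enlarged by a factor close to one.

**Lemma 2:** Let $W$ and $\Delta$ be centered random measures, arbitrarily dependent, with $\|W\|,\|\Delta\|\le T$ and $T\ge1$. Put $\theta=\|\Delta\|/T$ and $\bar\theta=\mathbb E\theta$. Then

$$W+\Delta\preceq e^{2\bar\theta}W+\Pi(\mu),\qquad\mu=6\,\mathbb E\big[\theta|W|+|\Delta|\big]\otimes\delta_{6T},$$

where the two terms on the right are independent.

*Proof:* On $\{\theta>0\}$ let $V=W+\Delta/\theta$, and otherwise let $V=0$. Then $\|V\|\le2T$ and $W+\Delta=(1-\theta)W+\theta V$. Hence

$$\mathbb E\Phi(W+\Delta)\le\mathbb E\Phi(W)+\mathbb E[\theta\Phi(V)].$$

Put $\psi(z)=\frac12[\Phi(2T\delta_z)+\Phi(-2T\delta_z)]$. The measure $V$ is an average of $0$ and of the atoms $\pm2T\delta_z$, the latter with weight $|V|(dz)/(2T)$. Therefore $\Phi(V)\le|V|(\psi)/T$, and

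$$\mathbb E\Phi(W+\Delta)\le\mathbb E\Phi(W)+\xi(\psi),\qquad\xi=\frac1T\,\mathbb E\big[\theta|W|+|\Delta|\big]. \tag{11}$$

The atoms of $\Pi(\mu)$ have size $6T$ and intensity $\xi$, and $\|\xi\|\le2\bar\theta\le2$. We may assume $\xi\neq0$. The event that there is no atom contributes to $\mathbb E\Phi(e^{2\bar\theta}W+\Pi(\mu))$ the amount

$$e^{-\|\xi\|}\,\mathbb E\Phi(e^{2\bar\theta}W)\ge\mathbb E\Phi(W).$$

On the complementary event, condition on the first atom and its sign. Everything else is centered, so Jensen's inequality gives a contribution of at least

$$\frac{1-e^{-\|\xi\|}}{\|\xi\|}\,3\,\xi(\psi)\ge\xi(\psi).$$

Adding the two contributions and using (11) proves the lemma. ∎

### B. ESTIMATES FOR SUMS OVER A TREE

A *tree family* consists of centered random measures $D_v$ indexed by a complete binary tree with $H$ leaves. At each node, the families in the two child subtrees are required to be independent. The measure $D_v$ may depend arbitrarily on its descendants. We write $w\le v$ if $w$ is $v$ or a descendant of $v$. Each $S_d$ in (8) is the sum of a tree family.

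**Lemma 3:** Let $T_j\ge1$ and $0<u_{j+1}\le2^{-a}u_j$. Suppose a tree family satisfies

$$\sum_{w\le v}\|D_w\|\le T_j,\qquad\mathbb E\|D_v\|\le T_ju_j$$

at every node of height $j$. Then $\sum_vD_v\preceq\Pi(\sum_j\mu_j\otimes\delta_{C_1T_j})$ for measures $\mu_j$ with

$$\|\mu_j\|\le CH2^{-j}T_ju_j,\qquad\sum_j\mu_j\le C\sum_v\mathbb E|D_v|.$$

The constants $C$ and $C_1$ depend only on $a$ and $u_0$.

*Proof:* Place $D_w$ on its own copy $\{w\}\times Z$ of the sample space. Let $Z_v$ be the union of the copies with $w\le v$. Put $V=\sum_wD_w$ and $\Lambda=\mathbb E|V|$.

We shall apply Lemma 2 at each node. To prevent the same mass from being counted at too many nodes, we define deterministic sets $B_v\subset Z_v$ and functions $h_v$, from the root downward. Let $L=2/(2^a-1)$, and let $B_v$ be the whole space at the root.

Given $B_v$, let $G_v$ be the sum of $h_{v'}$ over the strict ancestors $v'$ of $v$. Put

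$$B_v^*=\big(B_v\setminus(\{v\}\times Z)\big)\cap\{G_v\le L\},$$

and $B_c=B_v^*\cap Z_c$ for each child $c$. If $v$ has height $j$, put

$$W_v=1_{B_v}V,\quad W_v^*=1_{B_v^*}V,\quad\Delta_v=W_v-W_v^*,\quad\theta_v=\|\Delta_v\|/T_j,\quad\bar\theta_v=\mathbb E\theta_v.$$

Finally, let $h_v$ be the density of $\mathbb E[\theta_v|W_v^*|]$ with respect to $\Lambda$, chosen so that $0\le h_v\le1_{B_v^*}$.

The sets $B_v\setminus B_v^*$ partition the space, so $\sum_v\mathbb E|\Delta_v|=\Lambda$. At a given point, the nodes with $h_v>0$ lie on one path, and the lowest of them has $G_v\le L$. Thus $\sum_vh_v\le L+1$, and

$$\sum_v\mathbb E\big[\theta_v|W_v^*|+|\Delta_v|\big]\le(L+2)\Lambda. \tag{12}$$

For a strict ancestor $v'$ of $v$, we have $\int_{Z_v}h_{v'}\,d\Lambda\le\mathbb E[\theta_{v'}|V|(Z_v)]\le T_j\bar\theta_{v'}$. Markov's inequality then gives

$$T_j\bar\theta_v\le\mathbb E\|D_v\|+\Lambda(Z_v\cap\{G_v>L\})\le T_j\Big(u_j+\frac1L\sum_{v'>v}\bar\theta_{v'}\Big).$$

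Since $\sum_{l>j}2u_l\le Lu_j$, downward induction yields $\bar\theta_v\le2u_j$.

Lemma 2 now gives $W_v\preceq e^{4u_j}W_v^*+\Pi_v$, where $\Pi_v$ is the independent Poisson term supplied by that lemma. Its defining measure sits at $R=6T_j$ and has mass at most $12T_j\bar\theta_v\le24T_ju_j$. At a leaf $W_v^*=0$. Elsewhere $W_v^*$ is the sum of the two independent measures $W_c$. Upward induction and (R1) therefore give

$$V\preceq\exp\Big(\frac{4u_0}{1-2^{-a}}\Big)\sum_v\Pi_v$$

with independent $\Pi_v$. Project onto $Z$, and collect the nodes of each height by (R2). The first mass bound follows because there are $H2^{-j}$ nodes of height $j$. The second follows from (12). ∎

Condition (9) only bounds the mass of a subtree by $(j+1)2^{j+1}$. We next remove the factor $j+1$.

**Proposition 1:** If a tree family satisfies (9), then $\sum_vD_v\preceq\Pi(\mu)$ for a measure $\mu$ with

$$\mu(R\ge t)\le CHb(t)\quad(t\ge1),\qquad\mu(\,\cdot\times[1,\infty))\le C\sum_v\mathbb E|D_v|,$$

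where $C=C(a,A,c_0)$.

*Proof:* Fix $v$ of height $j$ and $0\le k\le j$. Over the $2^k$ descendants $w$ of height $j-k$, the variables $\|D_w\|/2^{j-k+1}$ are independent and lie in $[0,1]$. Their sum has mean at most $e_k=c_02^k2^{-a(j-k)}$. Put

$$x_k=L_12^k\big(2^{-a(j-k)/2}+2^{-k/2}\big),\qquad L_1=\max\{2ec_0,\,4(A+1)/a\}.$$

By Chernoff's bound, the sum exceeds $x_k$ with probability at most

$$(e\,e_k/x_k)^{x_k}\le2^{-L_12^{k/2}(1+a(j-k)/2)}\le2^{-L_1aj/2}.$$

If none of these $j+1$ events occurs, then

$$\sum_{w\le v}\|D_w\|\le\sum_k2^{j-k+1}x_k\le L_22^{j+1},$$

where $L_2\geq1$ depends only on $a$ and $L_1$. Call $v$ *good* if its subtree has mass at most $L_22^{j+1}$. We have shown that

$$P(v\text{ is not good})\le(j+1)2^{-(2A+2)j}\le2^{-(2A+1)j}.$$

Write $D_v=D_v'+D_v''$, where $D_v'$ and $D_v''$ are the centered versions of $D_v1_{\{v\text{ good}\}}$ and $D_v1_{\{v\text{ not good}\}}$. Both are tree families.

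Inside the subtree of $v$, the maximal good nodes have disjoint subtrees, and these contain all good nodes. Hence $\sum_{w\le v}\|D_w\|1_{\{w\text{ good}\}}\le L_22^{j+1}$. Centering at most doubles such bounds. Lemma 3 therefore applies as follows:

- to $(D_v')$, with $T_j=L_22^{j+2}$ and $u_j=c_0b(2^j)$;
- to $(D_v'')$, with $T_j=4^{j+1}\ge(j+1)2^{j+2}$ and $u_j=2^{-(2A+1)j}$.

In the first case $\|\mu_j\|\le CHb(2^j)$, and in the second $\|\mu_j\|\le CH4^{-Aj}$. By (3), both are at most $CHb(C_1T_j)$. Also by (3), the sum of $b(C_1T_j)$ over $C_1T_j\ge t$ is at most $Cb(t)$. Since $\mathbb E|D_v'|$ and $\mathbb E|D_v''|$ are at most $2\mathbb E|D_v|$, rule (R3) with weights $2,2$ completes the proof. ∎

### C. LOWER ESTIMATES

**Proposition 2:** Let $\nu$ be admissible for $b(t)=t^{-\gamma}$, with $Z$-marginal $\rho$. Then

$$\mathbb E\|\Pi(m\nu)\|_{\bar{\mathcal F}}\le C(\gamma,\beta_0)\,\mathcal W_m(\mathcal F,\rho).$$

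*Proof:* Let $0<\eta\le1/2$. Draw $(z,R)$ from $\nu$, then replace $R$ by $\min\{R,m\}$ with probability $\eta$ and by $1$ otherwise. Call the resulting law $\tilde\nu$. Put

$$\varphi=1/R,\qquad\bar\varphi=\tilde\nu(\varphi)\ge1/2,\qquad\nu_0=\varphi\tilde\nu/\bar\varphi\le2\tilde\nu.$$

Consider the following chain on the pairs $(z,R)$. After each step, with probability $\varphi$ the current run ends and a new state is drawn from $\nu_0$. Otherwise the state is repeated. The law $\tilde\nu$ is stationary.

*The mixing rate.* The transition operator $Qg=(1-\varphi)g+\varphi\langle\varphi,g\rangle/\bar\varphi$ is self-adjoint and positive semidefinite on $L^2(\tilde\nu)$, and it fixes constants. If a run begins at time $0$, then a run begins at time $k\ge1$ with probability

$$\langle\varphi,Q^{k-1}\varphi\rangle/\bar\varphi\ge\bar\varphi.$$

Decompose according to the first and last restart in $(0,k]$. It follows that the joint law of the stationary states at times $0$ and $k$ is at least

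$$P(T_w+T'_{w'}\le k+1)\,\tilde\nu(dw)\,\tilde\nu(dw').$$

Here $T_w$ and $T'_{w'}$ are independent geometric variables on $\{1,2,\dots\}$ with parameters $\varphi(w)$ and $\varphi(w')$. By the Markov property, $\beta(k)\le2P(T>(k+1)/2)$, where $T=T_w$ with $w\sim\tilde\nu$.

For $x\ge1$, admissibility gives

$$P(T>x)\le\eta\,\nu(e^{-x/(2R)})\le\eta\,\Gamma(1+\gamma)(2/x)^\gamma.$$

So (2) holds for a sufficiently small $\eta=\eta(\gamma,\beta_0)$.

*The deviations.* Let $S^{(k)}$ be the centered sum of the first $k$ observations. Put $G=\max_{k\le m}\mathbb E\|S^{(k)}\|_{\mathcal F}$ for the stationary chain. Completing $k$ observations by $m-k$ independent ones shows that $G\le\mathcal W_m(\mathcal F,\rho)$. With initial law $\nu_0$, the same expectations are at most $2G$.

Let $\sigma_n$ be the last time of the $n$th run. The chain restarts from $\nu_0$ after $\sigma_n$. Hence, under either initial law,

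$$\mathbb E\|S^{(\sigma_n\wedge m)}\|_{\mathcal F}\le\mathbb E\|S^{(m)}\|_{\mathcal F}+2G\le4G. \tag{13}$$

Put $F(z)=\|\delta_z-\rho\|_{\mathcal F}$. Since $R\le m$, we have $\mathbb E[T\wedge m\,|\,R]\ge R/2$. So (13) with $n=1$ gives $\tilde\nu(RF)\le8G$.

Start from $\nu_0$ and put $A_n=\mathbb E\|S^{(\sigma_n)}\|_{\mathcal F}$. The contributions of the runs are independent, identically distributed and centered. Thus $A_n$ is nondecreasing and subadditive, and $A_1=\nu_0(RF)\le16G$.

Take $n=\lfloor m/4\rfloor$, so that $P(\sigma_n>m)\le2n/m\le1/2$. After time $m$, the rest of the current run contributes at most $2\tilde\nu(RF)\le16G$ in expectation. On $\{\sigma_n>m\}$ there remain at most $n$ fresh runs. Therefore

$$A_n\le4G+16G+A_n/2.$$

This gives $A_m\le4A_n+3A_1\le CG$.

The process $\Pi(m\tilde\nu)$ has a Poisson($m\bar\varphi$) number $N$ of atoms with law $\nu_0$. A run has conditional mean length $R$. Jensen's inequality and symmetrization thus give

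$$\mathbb E\|\Pi(m\tilde\nu)\|_{\bar{\mathcal F}}\le2A_m\,\mathbb E\lceil N/m\rceil\le CG.$$

Finally, the part of $\nu$ on $\{R\le m\}$ is at most $\tilde\nu/\eta$, so it contributes at most $CG$ by (R1) and (R2). The remaining part contributes at most $m\nu(F1_{\{R>m\}})\le\tilde\nu(RF)/\eta\le CG$. ∎

## IV. ESTIMATES FOR THE SAMPLE ERROR AND THE LEARNING RATE

*Proof of Theorem 1:* By (9) and Proposition 1, $S_d\preceq\Pi(\mu_d)$ with $\mu_d(R\ge t)\le Cm2^{-d}b(t)$. Choose $c_d=c\,2^{d/(2+2A)}$, with $c$ such that $\sum_{d\ge0}1/c_d=1$. By (8) and (R3),

$$S\preceq\Pi(\mu),\qquad\mu=\sum_d\mu_d^{[c_d]}.$$

Condition (3) gives $b(\max\{t/c_d,1\})\le c_d^Ab(t)$. Hence

$$\mu(R\ge t)\le Cm\,b(t)\sum_dc_d^{1+A}2^{-d}\le C_2m\,b(t),\qquad t\ge1.$$

For identical marginals, (10) bounds the $Z$-marginal of $\mu$ by $Cm\sum_dc_d2^{-d/2}\rho\le C_2m\rho$.

Take $C_2$ to be an integer. Add mass at $R=1$ to turn $\mu/(C_2m)$ into a probability law $\nu$, with marginal $\rho$ in the identical case. This law is admissible, and $\Pi(\mu)\preceq\Pi(C_2m\nu)\preceq C_2\Pi(m\nu)$. ∎

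*Proof of Theorem 2:* Theorem 1 and Proposition 2 give (5).

For (6), subtract $f(u_0)$ from each $f$, which does not change $S(f)$. Denote the right side of (6) by $\mathfrak R$. Put $\kappa=1/(1+\gamma)$ and $w_l=(m/l)^\kappa$ for all $l\ge1$.

Let $\nu$ be admissible, and let $R_{(1)}\ge\dots\ge R_{(N)}$ be the multiplicities in $\Pi(m\nu)$. The number exceeding $t$ is Poisson with mean at most $mt^{-1-\gamma}$. Hence

$$P(R_{(l)}>xw_l)\le(ex^{-1-\gamma})^l.$$

So $\Xi=\max_lR_{(l)}/w_l$ has a bounded moment of order $1+\gamma/2$. Split the ordered atoms into groups of $m$, and apply the contraction principle to the signs in each group. With Hölder's inequality, this gives

$$\mathbb E\|\Pi(m\nu)\|_{\mathcal F}\le\mathfrak R\,\mathbb E\big[\Xi\lceil N/m\rceil\big]\le C\mathfrak R.$$

Theorem 1 now gives the upper bound.

Conversely, fix $u_1,\dots,u_m$ and put $\eta=(1-\kappa)/2$. Give mass $\eta w_l/m$ to each of $(u_l,w_l)$ and $(u_0,w_l)$ for $1\le l\le m$, and put the remaining mass at $(u_0,1)$. Since $\sum_{l\le x}l^{-\kappa}\le x^{1-\kappa}/(1-\kappa)$, this defines an admissible law $\nu$. Let $\rho$ be its marginal.

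Each listed location receives a Poisson($\eta$) number of atoms. By Jensen's inequality, both $\sum_l\varepsilon_lw_l\delta_{u_l}$ and $\sum_l\varepsilon_lw_l\delta_{u_0}$ are dominated by $(1-e^{-\eta})^{-1}\Pi(m\nu)$. Their difference annihilates constants, so

$$\mathbb E\Big\|\sum_l\varepsilon_lw_l(\delta_{u_l}-\delta_{u_0})\Big\|_{\mathcal F}\le\frac2{1-e^{-\eta}}\,\mathbb E\|\Pi(m\nu)\|_{\bar{\mathcal F}}\le C\mathcal W_m(\mathcal F)$$

by Proposition 2. ∎

*Proof of Corollary 1:* Let $\tilde\beta(1)=1$ and $\tilde\beta(l)=\beta(l)$ for $l\ge2$. Put

$$b_*(t)=\sup_l\tilde\beta(l)\min\{(l/t)^{1/2},(l/t)^2\}.$$

Since β is nonincreasing, $1\le b_*(1)\le1+B$ and

$$\int_1^\infty b_*\le6\sum_j2^j\tilde\beta(2^j)\le C(1+B).$$

Apply Theorem 1 with $b=b_*/b_*(1)$, $a=1/2$, $A=2$ and $\beta_0=1+B$. Then $\nu(R)\le C_B$, and $\nu(R1_{\{R>L\}})\to0$ as $L\to\infty$, uniformly in $m$.

For a finitely supported probability $Q=\sum_lq_l\delta_{u_l}$, put $G_Q=\sum_l\sqrt{q_l}\,g_l\delta_{u_l}$, with independent standard normal $g_l$. Condition on the Poisson points, and let $U^2=\sum R^2$ and $Q=U^{-2}\sum R^2\delta_z$. Comparison of signs with Gaussians gives, for any class $\mathcal G$,

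$$\mathbb E_\varepsilon\|\Pi(m\nu)\|_{\mathcal G}\le\sqrt{\pi/2}\;U\,\mathbb E_g\|G_Q\|_{\mathcal G},\qquad\mathbb EU^2=m\nu(R)\le C_Bm. \tag{14}$$

Under (i), repeat points in the proportions $q_l$ and apply the central limit theorem to finite subclasses. This gives $\mathbb E\|G_Q\|_{\mathcal F}\le D$ for every $Q$, and (i) follows from (14).

For (ii), we use the characterization of Giné and Zinn [18]. A uniformly bounded countable class is uniform Donsker exactly when $\sup_Q\mathbb E\|G_Q\|_{\mathcal F}<\infty$ and

$$\omega(x)=\sup_Q\mathbb E\sup\{|G_Q(f-f')|:Q((f-f')^2)\le x^2\}\to0\quad\text{as }x\to0.$$

Let $\mathcal G=\{f-f':\rho((f-f')^2)\le\delta^2\}$ and $J^2=\sup_{h\in\mathcal G}\sum R^2h(z)^2$. Since $\omega(y)\le\omega(x)+Cy/x$, (14) gives

$$\mathbb E\|S\|_{\mathcal G}\le C\sqrt m\,\omega(x)+C\,\mathbb EJ/x.$$

By symmetrization, contraction and (14), $\mathbb E\sup_{\mathcal G}\sum Rh^2\le m\delta^2+C\sqrt m$. Splitting at $R=L$ yields

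$$\mathbb EJ^2\le L(m\delta^2+C\sqrt m)+Cm\,\nu(R1_{\{R>L\}}).$$

Let $m\to\infty$, $\delta\to0$, $L\to\infty$ and $x\to0$, in this order. This proves asymptotic equicontinuity of $S/\sqrt m$. The class is totally bounded in $L^2(\rho)$ because it is bounded and Donsker. The finite-dimensional limits follow from the central limit theorem for bounded stationary sequences with summable strong mixing coefficients [15]. ∎

*Proof of Corollary 2:* We may assume that $\mathcal F$ is finite. Take $\nu$ from Theorem 1. Put $E=\mathbb E\|\Pi(m\nu)\|_{\bar{\mathcal F}}\le C\mathcal W_m(\mathcal F,\rho)$ and $v=m\sigma^{2-2/\gamma}$. For $f\in\bar{\mathcal F}$,

$$\mathrm{Var}\,\Pi(m\nu)(f)=m\nu(Rf^2)\le m\int_0^\infty\min\{\sigma^2,4t^{-\gamma}\}\,dt\le Cv.$$

We use the inequality of Einmahl and Li [19]. Let $\xi_i$ be independent centered vectors in a separable Banach space. Let $v_0$ be the supremum of the variances of $\sum\xi_i$ under functionals of norm at most one. For $r>2$,

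$$P\Big(\big\|\textstyle\sum\xi_i\big\|\ge2\mathbb E\big\|\sum\xi_i\big\|+x\Big)\le e^{-x^2/(3v_0)}+C_rx^{-r}\sum\mathbb E\|\xi_i\|^r.$$

A multiplicity exceeding $x$ occurs with probability at most $mx^{-1-\gamma}$. Split the remaining Poisson sum into $n$ independent, identically distributed parts, take $r=\gamma+2$, and let $n\to\infty$. The limit of the moment sum is at most $2^rm\nu(R^{\gamma+1}1_{\{R\le x\}})\le Cmx$. Thus

$$P\big(\|\Pi(m\nu)\|_{\bar{\mathcal F}}>2E+x\big)\le e^{-x^2/(Cv)}+Cmx^{-1-\gamma}.$$

Apply (4), whose constant we call $C_3$, to $\Phi(V)=(\|V\|_{\bar{\mathcal F}}/C_3-2E-x)_+$. It gives

$$P\big(\|S\|_{\mathcal F}>2C_3(E+x)\big)\le\frac1x\int_x^\infty\big(e^{-t^2/(Cv)}+Cmt^{-1-\gamma}\big)\,dt.$$

After rescaling $x$, this proves the claim for $x^2\ge Cv$. For smaller $x$ it is trivial once $C$ is enlarged. ∎

*Proof of Theorem 3:* Put

$$\ell_f(z)=(\pi_M(f)(x)-y)^2-(f_\rho(x)-y)^2,\qquad r_f=1+\|f\|_K.$$

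Then $\rho(\ell_f)=\|\pi_M(f)-f_\rho\|_{\rho_X}^2$ and $\rho(\ell_f^2)\le16M^2\rho(\ell_f)$. All suprema below can be taken over a countable dense subset of $\mathcal H_K$.

Let $\kappa=\max\{2,2p\}/(2+p)<1$. If $\Xi\ge0$ satisfies $\|\Xi\|_{L^k}\le C_k\lambda$ for every $k$, then

$$\mathbb E\sup_{r\ge0}(\Xi r^\kappa-\lambda r/2)\le C\lambda\,\mathbb E(\Xi/\lambda)^{1/(1-\kappa)}\le C\lambda. \tag{15}$$

Equip $Z$ with the metric $\mathsf d(z,z')=\mathrm{dist}(x,x')^s+|y-y'|^s$. By the first line of (7), $|\rho^{(i)}(g)-\rho(g)|\le C\alpha^i$ for all $1$-Lipschitz $g$. Kantorovich–Rubinstein duality gives $\tilde z_i\sim\rho$ with $\mathbb E\,\mathsf d(z_i,\tilde z_i)\le C\alpha^i$. We generate each $\tilde z_i$ from $z_i$ with independent randomness, so the new sample also satisfies (2).

Comparing $f_{z,\lambda}$ with $f_\rho$ in (1), and using $\|f\|_K^q\ge r_f-2$, we obtain

$$\tfrac12\rho(\ell_{f_{z,\lambda}})\le\lambda(\|f_\rho\|_K^q+2)+\mathcal P+\mathcal S, \tag{16}$$

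where the drift error and the sample error are

$$\mathcal P=\sup_f\Big\{\frac1m\sum_i\big(\ell_f(\tilde z_i)-\ell_f(z_i)\big)-\frac{\lambda r_f}2\Big\},\qquad\mathcal S=\sup_f\Big\{\frac{\rho(\ell_f)}2-\frac1m\sum_i\ell_f(\tilde z_i)-\frac{\lambda r_f}2\Big\}.$$

*The drift error.* Since $\mathsf d$ is bounded, $J=\sum_i\mathsf d(z_i,\tilde z_i)$ satisfies $\|J\|_{L^k}\le C\sum_i\alpha^{i/k}\le C_k$. By the kernel condition, the average in $\mathcal P$ is at most

$$C\min\{1,r_fJ/m\}\le C(J/m)^\kappa r_f^\kappa.$$

As $m^{-\kappa}\le\lambda$, (15) gives $\mathbb E\mathcal P\le C\lambda$.

*The sample error.* With $c=1/(64M^2)$, Theorem 1 gives

$$m\,\mathbb E\mathcal S\le\mathbb E\sup_f\big\{C\Pi(m\nu)(\ell_f)-2cm\rho(\ell_f^2)-m\lambda r_f/2\big\}.$$

Because $\nu$ has marginal $\rho$, the term $m\rho(\ell_f^2)$ is the expectation of $\sum R\ell_f^2(z)$ over an independent copy of the Poisson process. Move that expectation outside the supremum and merge the two processes. Their labels are independent fair signs $\varepsilon'$. Hence

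$$m\,\mathbb E\mathcal S\le\mathbb E\sup_f\Big\{\sum_{(z,R)}R\Big[C\varepsilon\frac{1+\varepsilon'}2\ell_f(z)+c\varepsilon'\ell_f^2(z)-c\ell_f^2(z)\Big]-\frac{m\lambda r_f}2\Big\}. \tag{17}$$

Group the points according to $2^j\le R<2^{j+1}$. The size $n_j$ of group $j$ is Poisson with mean at most $2m2^{-j(1+\gamma)}$. The groups with $2^j>m^{1/(1+\gamma)}$ together contribute at most $C\,\mathbb E\sum R\le Cm\lambda$.

For the other groups we use [20, Lemma 8.4]. Suppose a bounded class has empirical entropy at most $C\epsilon^{-p}$ on $n$ fixed points, with empirical norm $\|\cdot\|_n$. Let $\xi_l$ be independent, centered and uniformly bounded. Then

$$\sup_g\frac{|n^{-1/2}\sum_l\xi_lg(z_l)|}{\|g\|_n^{1-p/2}}$$

has subgaussian tails, uniformly in $n$ and the points.

This applies to $\{\ell_f/r_f\}$ and $\{\ell_f^2/r_f\}$. Their members have the form $u\phi_z(h(x)/u)$, with $u\in(0,1]$ and $h\in B_1$. Here $\phi_z$ is uniformly bounded and Lipschitz, with derivative zero outside $[-M,M]$. The expression is therefore Lipschitz in $(u,h(x))$, and (7) supplies the entropy bound.

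Write $\Sigma_f=\sum\ell_f^2(z)$ over group $j$. Simultaneously for all $f$, this group contributes to (17) at most

$$2^j\big[W_j\Sigma_f^{(2-p)/4}(n_jr_f^2)^{p/4}-c\Sigma_f\big]\le C2^jW_j^{4/(2+p)}n_j^{p/(2+p)}r_f^\kappa,$$

where all moments of $W_j$ are bounded, conditionally on the points. Write the sum of these bounds as $m\Xi r_f^\kappa$. In this range $m2^{-j(1+\gamma)}\ge1$, so $\|n_j\|_{L^k}\le C_km2^{-j(1+\gamma)}$. Minkowski's inequality gives

$$\|\Xi\|_{L^k}\le C_k\,m^{-2/(2+p)}\sum_{1\le2^j\le m^{1/(1+\gamma)}}2^{j(2-\gamma p)/(2+p)}\le C_k\lambda.$$

By (15), $\mathbb E\mathcal S\le C\lambda$. Substituting both error bounds into (16) completes the proof. ∎

## V. CONCLUSION AND FURTHER DISCUSSION

Under a regular mixing bound, every convex functional of the centered empirical measure is controlled by one independent sample with random multiplicities. Under polynomial mixing, the resulting worst-case bound on the expected uniform deviation is sharp for every countable bounded class and every marginal. Up to constants, the worst sample is a Markov chain that repeats its current point, followed if necessary by independent points.

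Three limits should be noted. First, condition (3) excludes a geometric $b$. Geometrically mixing samples satisfy Theorem 1 with every polynomial rate, but we do not obtain geometric tails for the multiplicities. Second, for non-identical samples we control the multiplicities, but do not show that the marginal of $\nu$ can be taken to be the average of the $\rho^{(i)}$. Third, Theorem 2 concerns the worst sample with a given mixing bound, and a particular sample may behave better. It would be interesting to remove the second limit and to find an analogue for random fields.
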